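# Discovering dense causal structures in discrete additive noise models by reduction to classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models, including the binary exclusive-or skew acyclic model (BExSAM), can reveal causal directions in discrete data. Existing guarantees for them need exponentially large tables, few parents, or noise levels that are equal or ordered along the graph. In this paper, we show that learning such a model, with unknown order and unknown noise laws, reduces in polynomial time to agnostic classification over its class of mechanisms. Sparsity, faithfulness and a minimum edge strength are not needed. The cost of the reduction is governed by a margin that depends only on the noise laws and is inverse polynomial for randomly perturbed laws. Polynomially many observations then suffice for all mechanisms computed by polynomial-size circuits. For finite families of noise laws the condition is exact: if the margin vanishes, orienting a causal effect of constant size can require exponentially many observations, even in an identifiable model.

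## 1 INTRODUCTION

Conditional independences usually leave the directions of some causal relations open. Restrictions on how noise enters a system can settle them, as the linear non-Gaussian model shows (Shimizu et al., 2006). Inazumi et al. (2011) brought this idea to multivariate binary data. In their BExSAM, each variable is an arbitrary Boolean function of earlier variables, flipped by skew noise. Related models cover modular data (Peters et al., 2011a), (Suzuki et al., 2014).

The BExSAM algorithm uses the full frequency table of the $d$ variables, and so needs more than $2^d$ observations. Its authors left incomplete tables and many variables as open issues. Some exponential cost is unavoidable when the mechanisms are arbitrary truth tables. But a mechanism with hundreds of parents can have a short description, and supervised learning would then estimate it from few observations if the causal order were given. Does ignorance of the order bring the exponential cost back?

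We answer this question for additive noise on any finite abelian group.

1. Causal discovery reduces to polynomially many calls to an agnostic classifier, provided that the noise laws have an inverse polynomial *margin* (Theorem 1). The output approximates all structural equations, and hence interventions and counterfactuals.
2. Randomly perturbed noise laws have such a margin, simultaneously for all graphs and mechanisms (Theorem 2).
3. For a finite family of noise laws, either the margin is bounded below by a constant, or exponentially many observations are needed already for linear-size circuits (Theorem 3).

For example, BExSAMs with flip probabilities in $\{1/3,1/10\}$ are on the polynomial side. Those with flip probabilities in $\{1/3,1/9\}$ are identifiable but on the exponential side.

Section 2 reviews earlier work. Section 3 defines the model and the margin and states the theorems. Section 4 gives the algorithm, and Section 5 applies it to classes of mechanisms. The proofs are in the appendices.

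## 2 RELATED WORK

Identifiability of discrete additive noise models was studied for two variables by Peters et al. (2011a) and Suzuki et al. (2014). Peters et al. (2011b) lifted bivariate conditions to graphs. The algorithms of Inazumi et al. (2011) and Suzuki et al. (2014) follow Mooij et al. (2009) in repeatedly removing a sink, that is, a variable without children. Both use exponentially large tables.

Another line builds the order from the top by comparing residual variances (Chen et al., 2019). The closest result to ours is that of Gao et al. (2020), who reduce causal ordering to calls to a regression method. They need equal or suitably ordered residual variances and a gap that depends on the mechanisms. Gao and Aragam (2021) treat discrete networks under an entropy ordering and further gap conditions. Their sample bound is exponential in the size of the Markov boundaries. Vo et al. (2026) identify sinks by discrete score matching when randomness does not decrease along edges. To our knowledge, no polynomial sample bound was known for dense discrete models with general mechanisms and unknown, unordered noise levels.

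We borrow several tools. Our function "extend" is a top-down step of the kind just described. Bounding symmetrized Kullback–Leibler divergence by tests that span the log-densities appears in Bai et al. (2019). Fitting conditional laws to avoid a normalizing constant goes back to Besag (1975), and we fit them by the method of Frank and Wolfe (1956). The lower bound is built from sequential tests in the sense of Wald (1945).

The technical issue is the accumulation of errors. With many parents, an edge may be active with arbitrarily small probability, so a sink test must sometimes accept a variable with weak children. Removing it perturbs the remaining model, and the next test must be more tolerant. This analysis loses a factor in each of $d$ rounds. Our algorithm keeps only a noise law from each round, and re-estimates that law to a precision that does not depend on earlier errors.

## 3 PROPOSED PRINCIPLES

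### 3.1 MODEL AND PROBLEM

Fix a finite abelian group $G$ of order $m\ge2$ and a number $\delta>0$. Constants in $O(\cdot)$ depend only on $m$ and $\delta$ unless stated otherwise. Let $V=\{1,\dots,d\}$ with $d\ge2$. We write $\|\cdot\|$ for the $\ell_1$ norm and use natural logarithms. For laws on $G$, put
$$\nu^t(a)=\nu(a-t),\qquad \operatorname{dist}(\rho,\nu)=\min_{t\in G}\|\rho-\nu^t\|.$$

**Definition 1** *A law $\nu$ on $G$ is "$\delta$-skew" if $\nu(a)\ge\delta$ for all $a$ and $\|\nu-\nu^t\|\ge\delta$ for all $t\ne0$. A "noise family" $\mathcal N$ is a nonempty closed set of $\delta$-skew laws that is invariant under shifts.*

**Definition 2** *A "model" over $\mathcal N$ consists of an order on $V$ and equations*
$$x_i=f_i(x)+e_i\qquad(i\in V),$$
*where the mechanism $f_i:G^V\to G$ depends only on the predecessors of $i$, and the $e_i$ are independent with laws $\nu_i\in\mathcal N$.*

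The observed law is $P(x)=\prod_i\nu_i(x_i-f_i(x))$. The case $G=\mathbb Z_2$ is a BExSAM. Taking all $\delta$-skew laws for $\mathcal N$ expresses no further knowledge of the noise. A constant can always be moved between $f_i$ and $e_i$, and we identify models that differ only in this way.

**Definition 3** *A model with mechanisms $g_i$ and noise laws $\mu_i$ "$\varepsilon$-recovers" the true model if, after constants are moved,*
$$\sum_{i\in V}\big[P(g_i\neq f_i)+\|\mu_i-\nu_i\|\big]\le\varepsilon .$$

This is a causal guarantee. Couple the noises of the two models optimally. If the noises agree and the true solution satisfies $g_i(x)=f_i(x)$ for all $i$, it is also the solution of the estimated model. An intervention on $k$ variables multiplies the probability of any $x$ by at most $\delta^{-k}$. Hence the two models give the same factual outcome and the same counterfactual outcome with probability at least $1-(1+\delta^{-k})\varepsilon$. In particular, every causal effect larger than a constant times $\varepsilon$ is oriented correctly.

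Let $\mathcal C$ be a class of functions $G^V\to G$ that contains all $f_i$ and is closed under adding constants. An *agnostic learner* for $\mathcal C$ (Kearns et al., 1994) receives an accuracy $\alpha$ and independent examples $(x,y)$ from any law on $G^V\times G$. With any prescribed confidence, it returns a function $g$, not necessarily in $\mathcal C$, such that
$$\Pr(g(x)=y)\ge\max_{f\in\mathcal C}\Pr(f(x)=y)-\alpha .$$

We count real arithmetic, random draws and evaluations of returned functions at unit cost. We assume that an $\alpha$-net contained in $\mathcal N$ can be listed in time polynomial in $1/\alpha$. This holds for finite families and for the family of all $\delta$-skew laws, which is a finite union of polytopes.

### 3.2 CHARACTERIZATION

Given all other variables, the law of a sink is always a shift of one fixed law. The margin measures how well a variable with children can imitate this behavior.

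**Definition 4** *An "experiment" on $i\in V$ has a hidden value $u\sim\nu_i$. At each step it chooses an unused index $j\neq i$ and a nonconstant map $\phi:G\to G$, and reads $\phi(u)+e_j$. Its choices, including when to stop, are functions of the earlier readings. It makes at least one reading. If $\rho$ is the final posterior law of $u$, the "loss" for a target $\mu\in\mathcal N$ is $E\operatorname{dist}(\rho,\mu)$.*

*The "margin" of $(\nu_1,\dots,\nu_d)$ is the least loss over all $i$, experiments and targets. Its infimum over all $d$ and all $\nu_1,\dots,\nu_d\in\mathcal N$ is denoted by $\gamma(\mathcal N)$.*

The margin involves neither the graph nor the mechanisms.

**Theorem 1** *Let $\gamma,\varepsilon,\beta\in(0,1)$. There is an algorithm that, given these numbers, $\mathcal N$, an agnostic learner for $\mathcal C$, and samples from any model with mechanisms in $\mathcal C$ and margin at least $\gamma$, outputs a model that $\varepsilon$-recovers it with probability at least $1-\beta$.*

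*It makes $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$ calls to the learner, each with inverse polynomial accuracy. Each example given to the learner costs one sample and polynomially many operations. The remaining work uses $\mathrm{poly}(d,1/\gamma,1/\varepsilon,\log(1/\beta))$ samples and operations.*

*Proof.* See Section 4 and Appendix 2.

The next theorem shows that the condition typically holds.

**Theorem 2** *Let $\mathcal N$ consist of all $\delta$-skew laws. Draw $\nu_1,\dots,\nu_d\in\mathcal N$ independently, each with density at most $D$ relative to the uniform distribution on the simplex. With probability at least $1-\beta$, the margin is at least $\beta/(Dd^{C})$, where $C=C(m,\delta)$.*

*Proof.* See Appendix 3.

An adversary may choose the graph and the mechanisms after seeing the noise laws. For finite families, a positive margin is also necessary.

**Theorem 3** *Let $\mathcal N$ be finite with $\gamma(\mathcal N)=0$. There is $c=c(\mathcal N)>0$ such that, for every large $d$, there are models $M,M'$ over $\mathcal N$ with the following properties.*

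1. *Every mechanism has a circuit of size at most $d/c$.*
2. *In $M$, two interventions on $x_1$ give laws of $x_d$ at distance at least $c$. In $M'$, $x_1$ is a sink.*
3. *The observed laws satisfy $\|P-P'\|\le e^{-cd}$.*

*Proof.* See Appendix 3.

Distinguishing $M$ from $M'$ takes $\Omega(e^{cd})$ samples. Yet their mechanisms lie in a class of at most $2dm$ functions, for which classification is easy.

For BExSAM, the boundary is arithmetic. Call $|\log((1-p)/p)|$ the *weight* of a flip probability $p$.

**Proposition 1** *Let $G=\mathbb Z_2$, and let $\mathcal N$ have a finite set of weights $W$. Then $\gamma(\mathcal N)=0$ if and only if there are $w^*\in W$ and a set $X\subset(-w^*,w^*)$ meeting $W$ such that*
$$\text{every }x\in X\text{ has some }w\in W\text{ with }x-w,\ x+w\in X\cup\{-w^*,w^*\}.$$
*In particular:*

1. *If all ratios of distinct weights are irrational, then $\gamma(\mathcal N)>0$.*
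2. *If $W=\{w,w^*\}$ with $w<w^*$, then $\gamma(\mathcal N)=0$ exactly when $w^*/w$ is an integer.*
3. *If that integer is at least $3$, every model over $\mathcal N$ is nevertheless identifiable among such models.*

*Proof.* See Appendix 3.

**Example 1** The first experiment of Inazumi et al. (2011) uses flip probabilities $0.1,0.2,0.3,0.4$ and their complements. The odds $9,4,7/3,3/2$ are pairwise multiplicatively independent, so $\gamma(\mathcal N)>0$. The same holds for $\{1/3,1/10\}$, with odds $2$ and $9$. For $\{1/3,1/9\}$, the odds are $2$ and $2^3$, and Theorem 3 applies.

### 3.3 APPROXIMATE SINKS

We do not rely on the sink criterion of Inazumi et al. (2011, Theorem 1), because it needs a further hypothesis. Take $x_1=e_1$, $x_2=x_1\oplus e_2$ and $x_3=x_1x_2\oplus e_3$ with flip probabilities $1/3,1/3,1/5$. Then $P(x_1=1\mid x_2,x_3)$ is always $1/5$ or $4/5$, although $x_1$ is not a sink. The margin is zero here. Under a positive margin, we obtain a quantitative criterion.

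Put $h_j=H(\nu_j)$, where $H$ is entropy. The *defect* of $R\subseteq V$ is
$$F(R)=H(x_R)-\sum_{j\in R}h_j .$$
It vanishes on initial segments of the causal order, including $V$.

**Lemma 1** *For $R\subseteq V$ and $j\in R$, there are functions $f_j^R$ of the predecessors of $j$ in $R$ such that $\sum_{j\in R}P(f_j^R\ne f_j)\le 8F(R)/\delta^2$.*

**Lemma 2** *Suppose that the margin is at least $\gamma\in(0,1)$. Let $s\in R$, let $\mu\in\mathcal N$, let $g$ be a function of $x_{R\setminus\{s\}}$, and put*
$$\eta=F(R)+E\big\|P(x_s=\cdot\mid x_{R\setminus\{s\}})-\mu^{g(x)}\big\|.$$
*Let $A$ be the set of $x$ at which some $f_j^R$ can be changed by changing $x_s$ alone. Then, for some $t\in G$,*
$$P(A)+P(g\ne f_s+t)+\|\nu_s-\mu^t\|=O(\eta/\gamma).$$

*Proof.* See Appendix 1 for both lemmas.

## 4 PROPOSED ALGORITHMS

### 4.1 OUTLINE

Put
$$b=\log(1/\delta),\qquad \alpha=c_0\gamma^4\varepsilon^2/d^7,\qquad \tau=C_0\sqrt{d\alpha}.$$
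We first choose the constant $C_0\ge1$ large, and then $c_0$ small. In particular $d\tau\le1$.

The algorithm has two primitives, both run on fresh samples and with accuracy $\alpha$ unless stated otherwise. The first *estimates* a bounded expectation. The second *fits* a function on $x_S$ for a random reward $\psi:G\to\mathbb R$ that accompanies $x$. It returns a function $g$ of $x_S$ with
$$E\psi(g(x))\ge E\psi(f(x))-\alpha$$
for all $f\in\mathcal C$ depending only on $x_S$.

A fit is one call to the learner. Suppose $|\psi|\le L=O(1)$, and let $\bar\psi$ be its average over $G$. Set the coordinates outside $S$ to zero, both in training and in evaluation. Draw the label $t$ with probability $1/m+(\psi(t)-\bar\psi)/(2Lm)$. The accuracy of $g$ is then a constant plus $E\psi(g(x))/(2Lm)$.

The algorithm maintains a set $T$ of variables whose noise laws have been estimated, with the invariant
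$$\mu_j\in\mathcal N,\qquad \operatorname{dist}(\nu_j,\mu_j)\le3\alpha\qquad(j\in T).\tag{1}$$
Figure 1 shows the outline. One execution of steps 4–7 is a *trial*. Orders and mechanisms found in a trial are discarded afterwards.

```
input: samples from P, a learner, the noise family, γ and ε.
1. T := ∅.
2. while T ≠ V do
3.    for each s ∉ T and each μ_s in the α-net,
      until a trial is accepted, do
4.       S := extend(V \ (T ∪ {s})).
5.       fit g_s on x_S with reward ψ(t) = log μ_s(x_s − t).
6.       extend(S ∪ {s}).
7.       if certify accepts, set μ_s := refine and T := T ∪ {s}.
8. extend(∅).
output: the pairs (g_j, μ_j), in the order produced at step 8.
```
Figure 1: Main Algorithm

In Lemmas 3–6, we assume (1) and that all primitives meet their guarantees.

### 4.2 CAUSAL ORDERING

Define the log loss $\ell_j=E[-\log\mu_j(x_j-g_j(x))]$. The function in Fig. 2 adds variables of $T$ that can be predicted about as well as their noise permits.

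```
input: a set S.
1. for each j ∈ T \ S do
2.    fit g_j on x_S with reward ψ(t) = log μ_j(x_j − t).
3.    if the estimate of ℓ_j is at most H(μ_j) + (3b + 2)α,
      record g_j and S_j := S, add j to S, and restart step 1.
output: S.
```
Figure 2: Algorithm of extend

Entropy and $\log$ are Lipschitz on $\delta$-skew laws. Hence (1) gives the following properties.

- **(E1)** Every added $j$ satisfies $H(x_j\mid x_{S_j})\le\ell_j\le h_j+O(\alpha)$.
- **(E2)** On return, no $j\in T\setminus S$ has all its true predecessors in $S$.

For (E2), a suitable $f_j+t\in\mathcal C$ would have log loss at most $H(\mu_j)+3b\alpha$, so $j$ would be added.

Applying (E2) to the earliest missing variable shows that steps 6 and 8 of Fig. 1 return $V$. Let $S$ be the set from step 4, and put $U=V\setminus S$ and $S_s=S$. A trial defines the law
$$Q(x)=P(x_S)\prod_{j\in U}\mu_j(x_j-g_j(x)).$$
We sample from $Q$ by keeping $x_S$ from an observation and regenerating $x_U$.

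**Lemma 3** *If $s$ is the last variable outside $T$ in the true order and $\|\mu_s-\nu_s\|\le\alpha$, then $\mathrm{KL}(P\|Q)=O(d\alpha)$.*

*Proof.* See Appendix 2.

This holds even when variables in $T$ have children outside $T$. Step 4 restores all predecessors of $s$, so an earlier selection of an inexact sink does no harm.

### 4.3 CERTIFICATION

We next test whether $Q$ is close to $P$, without having a model for $x_S$. Define
$$\chi_{j,a,g}(x)=\mathbf 1[x_j-g(x)=a],\qquad \Delta(\chi)=E_P\chi-E_Q\chi .$$
The true log-density is a nonnegative combination of such features:
$$\log P=d\log\delta+\sum_{j,a}c_{j,a}\chi_{j,a,f_j},\qquad c_{j,a}=\log(\nu_j(a)/\delta)\in[0,b].\tag{2}$$

For each $(j,a)\in V\times G$, the function "certify" fits $g$ on $x_V$ to maximize $\Delta(\chi_{j,a,g})$. To do so, it draws $x$ from $P$ or $Q$ by a fair coin and uses the reward $\psi(t)=\pm2\cdot\mathbf 1[x_j-t=a]$, with the plus sign for $P$. It then estimates $\Delta$ for these $dm$ features and for all $\chi_{j,a,g_j}$ with $j\in U$. It accepts if every estimate has absolute value at most $\tau$.

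**Lemma 4** *The trial in Lemma 3 is accepted. In every accepted trial, $\mathrm{KL}(P\|Q)=O(d\tau)$ and $F(S_j\cup\{j\})=O(d\tau)$ for all $j\in U$.*

*Proof.* See Appendix 2.

### 4.4 NOISE ESTIMATION

Lemmas 2 and 4 determine $\nu_s$ only to an accuracy much worse than $\alpha$. To restore (1), we use an exact identity.

In an accepted trial, $x$ is determined by $x_S$ and the residuals $x_j-g_j(x)$, $j\in U$. Let $\pi_v(x)$ be the point obtained by setting the residual of $s$ to $v$ while keeping $x_S$ and the other residuals. For $x\sim P$, put
$$r=x_s-g_s(x),\qquad z=\pi_0(x).$$
Then $x=\pi_r(z)$.

**Lemma 5** *In an accepted trial, there is $t\in G$ such that $P(r=\cdot\mid z)=\nu_s^{t}$ holds exactly, with probability at least $0.9$ over $z$.*

*Proof.* See Appendix 2.

Earlier errors therefore affect only a minority of the values of $z$, and a median removes them. Moreover, this conditional law has a known form for every $z$. Let $\sigma(\lambda)_v=e^{\lambda_v}/\sum_{v'}e^{\lambda_{v'}}$. Since $P(r=v\mid z)$ is proportional to $P(\pi_v(z))$, Eq. (2) gives
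$$P(r=\cdot\mid z)=\sigma(\Lambda(z)),\qquad \Lambda=\sum_{j,a}c_{j,a}\Phi_{j,a,f_j},\tag{3}$$
where $\Phi_{j,a,g}(z)=\big(\chi_{j,a,g}(\pi_v(z))\big)_{v\in G}$.

Figure 3 learns this law. It uses $K=dmb$ and $\theta=c_1\alpha^2/d^2$ for a small constant $c_1$, and runs the primitives with accuracy $\theta$.

```
input: an accepted trial.
1. λ := 0.
2. repeat ⌈log(1/θ)/θ⌉ times
3.    let ξ_v := 1[r = v] − σ(λ(z))_v for v ∈ G.
4.    for each (j, a), fit g to maximize E⟨ξ, Φ_{j,a,g}(z)⟩.
5.    among these features and 0, select Φ with the
      largest estimate of E⟨ξ, Φ(z)⟩.
6.    λ := (1 − θ)λ + θKΦ.
7. take coordinatewise medians of σ(λ(z)) over fresh samples.
output: the point of the α-net nearest to the vector of medians.
```
Figure 3: Algorithm of refine

For the fit at step 4, draw $v$ uniformly and present $x'=\pi_v(z)$ with the reward $\psi(t)=m\,\xi_v\mathbf 1[x'_j-t=a]$.

**Lemma 6** *The output of refine satisfies $\operatorname{dist}(\nu_s,\mu_s)\le3\alpha$, except with probability exponentially small in the number of samples at its step 7.*

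*Proof.* See Appendix 2.

### 4.5 COMPUTATIONAL COMPLEXITY

There are $d$ rounds, each with at most $d\,\alpha^{-O(1)}$ trials. Apart from refine, a trial uses $O(d^2)$ primitives. The function refine runs once per round and uses $O(d\theta^{-1}\log(1/\theta))$ primitives. An estimate needs polynomially many samples by Hoeffding's inequality. Since only noise laws pass between rounds, fitted functions are never composed across rounds. This gives the resource bounds of Theorem 1.

## 5 EXAMPLE APPLICATIONS

In this section, the confidence is fixed and the margin is at least $1/\mathrm{poly}(d)$, as in Theorem 2 or whenever $\gamma(\mathcal N)>0$.

**Circuits.** Empirical risk minimization learns a finite class agnostically from $O(\alpha^{-2}\log(|\mathcal C|/\beta))$ examples. Hence $\mathrm{poly}(d,\log|\mathcal C|,1/\varepsilon)$ observations suffice for $\varepsilon$-recovery. For circuits of size $k$, this is $\mathrm{poly}(d,k,1/\varepsilon)$. It covers parities, threshold gates and Boolean formulae with any number of parents.

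**Efficiently learnable classes.** If $\mathcal C$ has a polynomial-time agnostic learner, the whole procedure takes polynomial time. An example is the class of arbitrary functions of a constant number of $G$-valued features from a given polynomial-size list. The features may be efficiently computable functions of any number of variables.

**Decision trees.** Suppose that each mechanism is a decision tree on its predecessors with $k=\mathrm{poly}(d)$ leaves. Then polynomially many observations and time $d^{O(\log(d/\varepsilon))}$ suffice.

Indeed, a path querying $q$ distinct variables is followed with probability at most $(1-\delta)^q$. Truncating all trees at depth $q$ therefore changes the mechanisms with total probability at most $dk(1-\delta)^q$, and leaves the margin unchanged. The sample bound $n$ for trees with $k$ leaves does not depend on $q$. For $q=O(\log(ndk/\varepsilon))$, the original and truncated models can be coupled to give the same $n$ samples with high probability, and $\varepsilon/2$-recovery of the latter gives $\varepsilon$-recovery of the former. Empirical risk over the truncated trees is minimized in time $d^{O(q)}\mathrm{poly}(n,k)$ by dynamic programming over partial assignments and leaf budgets, as in Mehta and Raghavan (2002).

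## 6 DISCUSSION

The reduction asks for an agnostic learner. If the order of a BExSAM were known, a learner tolerating random classification noise (Angluin and Laird, 1988) would suffice. We do not know whether this weaker learner is enough for an unknown order. In particular, we obtain polynomial sample size, but not polynomial time, for general threshold gates.

Our polynomials are large, and the exponent in Theorem 2 depends on $m$ and $\delta$. We make no claim of practical efficiency. We also assume that all variables are observed.

The guarantee concerns the structural equations rather than the exact edge set. This is unavoidable without a minimum edge strength. A conjunction of $d-1$ variables differs from a constant with exponentially small probability, so polynomially many observations cannot reveal its edges.

## 7 CONCLUSION

We reduced causal discovery in dense discrete additive noise models to agnostic classification. For typical noise laws, the number of observations is polynomial in the number of variables and the description length of the mechanisms. For finite noise families, the margin separates polynomial from exponential sample size. The separation is finer than identifiability, since a causal direction can be determined by the observed law and still be invisible in every sample of polynomial size.

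## Appendix 1

**Proof of Lemma 1**

Let $y_j$ be the vector of predecessors of $j$ in $R$. Since $e_j$ is independent of $(y_j,f_j)$, we have $H(x_j\mid y_j,f_j)=h_j$. By the chain rule,
$$F(R)=\sum_{j\in R}I(x_j;f_j\mid y_j)=\sum_{j\in R}E\,\mathrm{KL}\big(\nu_j^{f_j}\,\big\|\,P(x_j=\cdot\mid y_j)\big).$$
Let $f_j^R(y_j)$ be a value $t$ minimizing $\|\nu_j^t-P(x_j=\cdot\mid y_j)\|$. Distinct shifts are at least $\delta$ apart, so every other shift is at distance at least $\delta/2$ from this conditional law. By Pinsker's inequality, the divergence is at least $\delta^2/8$ whenever $f_j\ne f_j^R$. ∎

**Proof of Lemma 2**

Let $P'$ be the law of the model on $R$ with mechanisms $f_j^R$ and the original noises. Its solution equals $x_R$ whenever $f_j^R(x)=f_j(x)$ for all $j\in R$. Thus $\|P_R-P'\|=O(\eta)$ by Lemma 1, where $P_R$ is the marginal on $R$. For a law $P''$ on $G^R$, define
$$\Gamma(P'')=\sum_{x_R}\big|P''(x_R)-P''(x_{R\setminus\{s\}})\,\mu(x_s-g(x))\big|.$$
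This functional is 2-Lipschitz, and $\Gamma(P_R)$ is the expectation in the definition of $\eta$. Hence $\Gamma(P')=O(\eta)$. We claim that
$$\Gamma(P')\ge\gamma P'(A).\tag{4}$$

Work under $P'$. For $j\in R$ after $s$, let $\phi_j(u)$ be the value of $f_j^R$ when $x_s$ is replaced by $f_s^R+u$. The map $\phi_j$ is determined by the coordinates before $j$ other than $x_s$, and $x_j=\phi_j(e_s)+e_j$. The event $A$ says that some $\phi_j$ is nonconstant. The product formula gives
$$P'(x_s=f_s^R+u\mid x_{R\setminus\{s\}})\ \propto\ \nu_s(u)\prod_{j:\ \phi_j\text{ nonconstant}}\nu_j(x_j-\phi_j(u)).\tag{5}$$

Give each $j$ after $s$ two independent noises with law $\nu_j$. Use $e_j$ if $\phi_j$ is nonconstant, and $e'_j$ otherwise. This does not change $P'$. Condition on the variables before $s$ and on all $e'_j$. The coordinates with constant $\phi_j$ become functions of the earlier coordinates with nonconstant $\phi_j$. Whether a first nonconstant map occurs is determined by the conditioning.

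If one occurs, the coordinates with nonconstant maps are the readings of an experiment on $u=e_s$. Its posterior is (5), and its loss for the target $\mu$ is at least $\gamma$. Averaging over the conditioning proves (4).

Outside $A$, the conditional law of $x_s$ is $\nu_s^{f_s^R}$. Therefore
$$E_{P'}\big\|\nu_s-\mu^{\,g-f_s^R}\big\|\le\Gamma(P')+2P'(A)=O(\eta/\gamma).$$
Choose $t$ minimizing $\|\nu_s-\mu^t\|$. The integrand is always at least this minimum, and is at least $\delta/2$ when $g-f_s^R\ne t$. This proves the three bounds with $P'$ and $f_s^R$ in place of $P$ and $f_s$. Passing to $P$ and $f_s$ costs $O(\eta)$. ∎

## Appendix 2

For a variable fitted on $x_{S_j}$, put
$$k_j=\ell_j-H(x_j\mid x_{S_j})=E\,\mathrm{KL}\big(P(x_j=\cdot\mid x_{S_j})\,\big\|\,\mu_j^{g_j}\big)\ge0 .$$
By the inequalities of Pinsker and Jensen, Lemma 2 applies to $j$, $\mu_j$, $g_j$ and $R=S_j\cup\{j\}$ with
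$$\eta\le F(S_j\cup\{j\})+\sqrt{2k_j}.\tag{6}$$
In every trial, the chain rule gives
$$\mathrm{KL}(P\|Q)=\sum_{j\in U}k_j=F(S)+\sum_{j\in U}(\ell_j-h_j).\tag{7}$$

**Proof of Lemma 3**

Let $B$ be the set of true predecessors of $s$. The input of extend at step 4 is contained in $B$. Its output $S$ contains $B$, because otherwise the earliest element of $B\setminus S$ would contradict (E2).

List $J=S\setminus B$ in the order of addition. For $j\in J$, the set $S_j$ is contained in the union of $B$ and the earlier elements of $J$. Conditioning does not increase entropy, so (E1) gives
$$H(x_S)\le H(x_B)+\sum_{j\in J}H(x_j\mid x_{S_j})\le\sum_{j\in S}h_j+O(d\alpha).$$
Thus $F(S)=O(d\alpha)$. Since $f_s$ depends only on $x_S$, step 5 achieves $\ell_s\le h_s+O(\alpha)$. The other variables of $U$ satisfy (E1). Now apply (7). ∎

**Proof of Lemma 4**

In the trial of Lemma 3, Pinsker's inequality gives $\|P-Q\|=O(\sqrt{d\alpha})$. All estimates are then at most $\tau$ in absolute value if $C_0$ is large.

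Consider any accepted trial. The fits imply $\Delta(\chi_{j,a,f_j})\le\tau+2\alpha$ for all $j,a$. Also $|\Delta(\chi_{j,a,g_j})|\le\tau+\alpha$ for $j\in U$. The laws $P$ and $Q$ have the same marginal on $S$, so $\Delta(\log P(x_S))=0$. Using the nonnegative coefficients in (2),
$$\begin{aligned}
\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)&=\Delta(\log P-\log Q)\\
&=\sum_{j\in V,\,a}c_{j,a}\Delta(\chi_{j,a,f_j})-\sum_{j\in U,\,a}\log\mu_j(a)\,\Delta(\chi_{j,a,g_j})\\
&\le O(d\tau).
\end{aligned}$$

Under $Q$, the residual of $l\in U$ has law $\mu_l$. Acceptance therefore implies $|\ell_l-H(\mu_l)|=O(\tau)$. For $l\neq s$, (1) turns this into $|\ell_l-h_l|=O(\tau)$.

For $j\in U$, the complement of $R=S_j\cup\{j\}$ consists of the variables added after $j$, and excludes $s$. From $F(V)=0$, the chain rule and (7),
$$F(R)=\sum_{l\notin R}\big(h_l-H(x_l\mid x_{S_l})\big)=\sum_{l\notin R}(h_l-\ell_l+k_l)=O(d\tau).\qquad∎$$

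**Proof of Lemma 5**

By Lemma 4, (6) and (7), Lemma 2 applies to each $j\in U$ with $\eta=O(\sqrt{d\tau})$. Let $t_j$ be the resulting shift. Put $R=S\cup\{s\}$, and let $A$ be the set in Lemma 2 for $s$ and $R$. Let $\Omega$ consist of the points $x$ such that
$$x\notin A,\qquad f_j^R(x)=f_j(x)\ \ (j\in R),\qquad g_j(x)=f_j(x)+t_j\ \ (j\in U).$$
Lemmas 1 and 2 give $P(\Omega^c)=O(d\sqrt{d\tau}/\gamma)$. Lemma 4 gives $\|P-Q\|=O(\sqrt{d\tau})$.

Call $z$ *good* if $\pi_v(z)\in\Omega$ for every $v$. Under $Q$, the residual $r$ is independent of $z$ and takes each value with probability at least $\delta$. Hence $Q(z\text{ is not good})\le Q(\Omega^c)/\delta$. It follows that
$$P(z\text{ is not good})=O(d\sqrt{d\tau}/\gamma)=O\big(C_0^{1/2}c_0^{1/4}\big),$$
which is at most $0.1$ for small $c_0$.

Fix a good $z$, and compare the true noise values $x_j-f_j(x)$ at the points $x=\pi_v(z)$.

- For $j\in S$, they do not depend on $v$. The points agree on $S$, lie outside $A$, and satisfy $f_j=f_j^R$.
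- For $j\in U\setminus\{s\}$, they equal the fixed residual plus $t_j$.
- For $j=s$, the value is $v+t_s$.

Thus $P(\pi_v(z))$ is proportional to $\nu_s(v+t_s)$ as a function of $v$. Take $t=-t_s$. ∎

**Proof of Lemma 6**

Define the convex functional
$$\mathcal E(\lambda)=E\,\mathrm{KL}\big(\sigma(\Lambda(z))\,\|\,\sigma(\lambda(z))\big).$$
By (3), it differs by a constant from $E[-\log\sigma(\lambda(z))_r]$. Its derivative in a direction $\Psi$ is $-E\langle\xi,\Psi\rangle$. Convexity and $\mathcal E(\Lambda)=0$ give $E\langle\xi,\Lambda-\lambda\rangle\ge\mathcal E(\lambda)$.

The function $\Lambda/K$ is a convex combination of $0$ and the $\Phi_{j,a,f_j}$. So the feature selected in Fig. 3 satisfies
$$E\langle\xi,K\Phi\rangle\ge E\langle\xi,\Lambda\rangle-3K\theta .$$
All coordinates of $\lambda$ and $K\Phi$ lie in $[0,K]$. The second derivative of $\log\sum_v e^{\lambda_v}$ in the direction $K\Phi-\lambda$ is a variance, and is at most $K^2$. Hence one update gives
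$$\mathcal E(\lambda_{\rm new})\le(1-\theta)\mathcal E(\lambda)+\theta^2(3K+K^2/2).$$

Initially $\mathcal E\le\log m$, so at the end $\mathcal E=O(d^2\theta)=O(c_1\alpha^2)$. For small $c_1$, the inequalities of Pinsker and Markov give $\|\sigma(\lambda(z))-\sigma(\Lambda(z))\|\le\alpha/m$ with probability at least $0.9$. By Lemma 5, $\|\sigma(\lambda(z))-\nu_s^t\|\le\alpha/m$ with probability at least $0.8$.

By Hoeffding's inequality, a majority of the samples has this property, except with exponentially small probability. The vector of medians is then within $\alpha$ of $\nu_s^t$. The nearest net point is within $2\alpha$ of that vector, and so within $3\alpha$ of $\nu_s^t$. ∎

**Proof of Theorem 1**

Divide the failure probability $\beta$ among the polynomially many primitives and medians counted in Section 4.5. Let the algorithm stop if a round accepts no trial. Suppose that no primitive or median fails.

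By Lemmas 3 and 4, each round accepts some trial. By Lemma 6, any accepted trial preserves (1). After $d$ rounds, $T=V$.

Step 8 produces an acyclic model. Put $R_j=S_j\cup\{j\}$ for the sets recorded in this step. By the chain rule and (E1),
$$F(R_j)\le\sum_{l\in R_j}(\ell_l-h_l)\le O(d\alpha),\qquad \sum_{j\in V}k_j=\sum_{j\in V}(\ell_j-h_j)\le O(d\alpha).$$
Lemma 2 and (6) bound each term in Definition 3 by $O(\sqrt{d\alpha}/\gamma)$. Their sum is $O(d^{3/2}\sqrt\alpha/\gamma)$, which is at most $\varepsilon$ for small $c_0$. ∎

## Appendix 3

View an experiment as a tree whose branches are the values read. A node at depth $n$ is reached with probability at least $\delta^n$. If its posterior is $\rho$, then for every target $\mu$,
$$\text{loss}\ge\delta^n\big(\delta-\min_u\rho(u)\big),\qquad\text{and, at a leaf,}\qquad \text{loss}\ge\delta^n\operatorname{dist}(\rho,\mu).\tag{8}$$
The first bound holds because posteriors form a martingale and $\operatorname{dist}(\rho',\mu)\ge\delta-\rho'(u)$ for all $\rho'$ and $u$.

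**Lemma 7** *There is $N=N(m,\delta)$ with the following property. From every node of a finite or infinite experiment with $\delta$-skew noises, some path of at most $N$ readings reaches a leaf or a posterior with an entry below $\delta/2$.*

*Proof.* Let $L\in\mathbb R^G$ be the log-posterior, centered to have sum zero. Reading the value $y$ adds to $L$ the centered version $L_y$ of $(\log\nu_j(y-\phi(u)))_{u\in G}$. We have $\sum_yL_y=0$.

Since $\phi$ is nonconstant and $\nu_j$ is $\delta$-skew, some $L_y$ has two entries differing by at least $\delta/m$. The average of $\|L+L_y\|_2^2$ over $y\in G$ is therefore at least $\|L\|_2^2+\delta^2/(2m^3)$. Always follow a value $y$ that attains at least the average. While all posterior entries are at least $\delta/2$, we have $\|L\|_2^2\le m\log^2(2/\delta)$. This bounds the number of steps. ∎

**Proof of Theorem 2**

Consider an experiment on $i$ whose first reading uses $(j,\phi)$. Choose two values $y\ne y'$ of that reading and continue each by Lemma 7. If either path reaches an entry below $\delta/2$, the loss is at least $\delta^{N+2}/2$ by (8).

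Otherwise we obtain two leaves at depth at most $N+1$, with posteriors $\rho,\rho'$ whose entries are at least $\delta/2$. By (8), $\|\rho-(\rho')^t\|=O(\text{loss})$ for some $t$. Choose $u,u'$ with $\phi(u)\neq\phi(u')$, and put
$$Z=\log\frac{\rho(u)\,\rho'(u'-t)}{\rho(u')\,\rho'(u-t)} .$$
Then $|Z|=O(\text{loss})$.

By Bayes' rule, $Z$ is a signed sum of at most $4(N+2)$ terms $\log\nu_l(a)$, and for each $l$ the coefficients sum to zero. This linear form is nonzero:

- If $t\neq0$, the coefficient of $\log\nu_i(u)$ is positive, since $u\ne u'$ and $u\neq u-t$.
- If $t=0$, the coefficient of $\log\nu_j(y-\phi(u))$ is positive, since $\phi(u)\ne\phi(u')$, $y\ne y'$, and $j$ is used only once on each path.

Hence $Z$ is a nonzero integer form in the coordinates $\log(\nu_l(a)/\nu_l(0))$, $a\ne0$. For each $l$, these coordinates have joint density $O(D)$ on a bounded set. Conditioning on all laws except one that occurs in the form gives $\Pr(|Z|\le\zeta)=O(D\zeta)$ for each fixed form.

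There are at most $(2md+1)^{4(N+2)}$ forms. By a union bound, with probability at least $1-\beta$ all of them have absolute value at least $\beta/(Dd^{O(1)})$. This bounds the loss of every experiment and target at once. ∎

**Proof of Theorem 3**

*A limiting experiment.* Take experiments whose losses tend to zero. Record each reading by its noise law and its map, forgetting its index. Since $\mathcal N$ is finite, we can pass to a subsequence in which the prior $\nu$, the target $\mu$, and each finite set of levels of the tree are eventually constant.

The limit is a possibly infinite experiment with at least one reading. By (8), all its posterior entries are at least $\delta$, and every leaf has a shift of $\mu$ as its posterior. By Lemma 7, every node is within $N$ readings of a leaf. So the experiment stops almost surely.

The posterior is a bounded martingale, and it is not constant across the values of the first reading. By strict convexity,
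$$\|\mu\|_2^2>\|\nu\|_2^2 .\tag{9}$$
In particular, $\nu$ is not a shift of $\mu$.

*A finite automaton.* Each posterior in the tree is determined by a shift of $\mu$ and at most $N$ likelihood factors. Hence only finitely many posteriors occur. Take them as states, start at $\nu$, and stop at the shifts of $\mu$. At any other state, make the reading used by a node with that posterior whose distance to a descendant leaf is least.

Some value of this reading stops the automaton or decreases that least distance. Thus the probability of not having stopped after $n$ readings is at most $(1-\delta^N)^{\lfloor n/N\rfloor}$.

*The two models.* Put $n=\lfloor(d-2)/|\mathcal N|\rfloor$. In $M$, the first variable is $x_1\sim\nu$. For each round $q=1,\dots,n$ and each $\kappa\in\mathcal N$, there is a variable $y_{q,\kappa}$ with noise law $\kappa$. Its mechanism is $\phi(x_1)$ if the automaton, run on the earlier rounds, now requests the reading $(\kappa,\phi)$. Otherwise its mechanism is $0$. Any leftover variables have mechanism $0$.

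The last variable $x_d$ has noise law $\mu$. Its mechanism is $t$ if the automaton has stopped at $\mu^t$, and $0$ if it has not stopped. All mechanisms are computed by running a fixed finite automaton, so they have linear-size circuits. Let $M'$ be $M$ with the names $x_1$ and $x_d$ exchanged.

Let $y$ denote all the intermediate variables. In $M$, the variables $x_1$ and $x_d$ are independent given $y$. If $y$ stops the automaton at $\mu^t$, both have conditional law $\mu^t$. So $P$ and $P'$ agree at all such points, and
$$\|P-P'\|\le2(1-\delta^N)^{\lfloor n/N\rfloor}.$$

As $d\to\infty$, the law of $x_d$ tends to $\nu$ and $P(x_1=x_d)$ tends to $\|\mu\|_2^2$. Therefore
$$\sum_a\nu(a)\big[P(x_d=a\mid x_1=a)-P(x_d=a)\big]\to\|\mu\|_2^2-\|\nu\|_2^2,$$
which is positive by (9). Hence two conditional laws of $x_d$ given $x_1$ are a constant distance apart. Since $x_1$ has no parents in $M$, they are interventional laws. In $M'$, $x_1$ is a sink. ∎

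**Proof of Proposition 1**

On $\mathbb Z_2$, the two values of a reading of weight $w$ change the posterior log-odds by $+w$ and $-w$. By symmetry, we may assume that the prior log-odds is a positive weight $w_0$.

Suppose $\gamma(\mathcal N)=0$. Take the automaton above, and let $w^*$ be the weight of $\mu$. By the martingale property, each nonstopping state is a proper mixture of the two shifts of $\mu$. The log-odds of these states form a finite set $X\ni w_0$ with the stated property.

Conversely, such a set $X$ defines a walk that starts at a weight and stops at $\pm w^*$. It stops almost surely, because a long enough run of positive steps cannot stay in $X$. Its finite truncations are experiments whose losses tend to zero.

1. Suppose $\gamma(\mathcal N)=0$ and that $w_0/w^*$ is irrational. Choose a $\mathbb Q$-linear function on the span of $W$ that equals $1$ at $w_0$ and $0$ at $w^*$. Run the walk on the finite set $X$ with fair signs. The value of this function along the walk is a bounded martingale that starts at $1$ and ends at $0$ almost surely, a contradiction.

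2. The target must be the larger weight, and the walk must start at $w$. A step of size $w^*$ is allowed only at $0$. Successive positive steps therefore have size $w$ and must hit $w^*$ exactly. Conversely, if $w^*/w$ is an integer, take $X=w\mathbb Z\cap(-w^*,w^*)$.

3. Suppose that a finite experiment has zero loss for a target of weight $w'$. A deepest internal node has its two children at $\pm w'$, so it is at $0$ and is not the root. If its parent uses the weight $w''$, its sibling is at $\pm2w''\neq0$. That sibling is not a deepest internal node, so it is a leaf. Thus $w'=2w''$, which is impossible in $W$.

   For each $d$ there are finitely many experiments, so every model has a positive margin. If two models have the same law $P$, apply Theorem 1 with the class of all functions, $\beta<1/2$ and $\varepsilon<\min_xP(x)$. Some output $\varepsilon$-recovers both. Their mechanisms then agree up to constants at every point, and so their noise laws agree up to the corresponding shifts. ∎
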